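# Stacked Adapters Cap the LoRA+ Ratio: A Lower Bound for Small Adam Steps from the Default Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA+ trains the factors of a low rank adapter $BA$ with learning rates whose ratio $\lambda=\eta_B/\eta_A$ should, in theory, be proportional to the width $n$. This rule was derived with one trainable adapter. We show that under the default initialization ($A$ random, $B=0$) it does not extend to two.

We study Adam on a fixed batch in smooth networks, which may contain attention. We assume that features, gradients and the links between the first adapters are nondegenerate. We consider learning rates whose step size in feature space is of order one and below a width-independent threshold. In this range, adapter outputs stay bounded **if and only if $\lambda=O(1)$**. If $\lambda\to\infty$, then with probability bounded away from zero the second adapter's output reaches order $\sqrt{\min(\lambda,n)}$ in two steps. At the LoRA+ scaling with small enough constants, this probability is arbitrarily close to one. Within the same range, that scaling is stable exactly when the variance of $A$ is reduced from $1/n$ to $O(1/n^2)$.

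## 1 Introduction

Low Rank Adaptation (LoRA) [1] finetunes a model by adding a trainable product $BA$ to selected frozen weight matrices. Hayou, Ghosh and Yu [2] asked how the two learning rates should depend on the width $n$. They required that no LoRA feature explode and that both factors contribute to the feature updates. For Adam their answer is $\eta_A=\Theta(1/n)$ and $\eta_B=\Theta(1)$, whichever factor starts at zero.

These requirements concern every adapter in the model. The derivation, however, freezes all adapters but one, while in practice many are trained together. We ask how much of the conclusion survives without this simplification.

The difficulty is the random initial matrix $A^{(0)}$. It maps a fixed input with entries of order one to an output of order one. It maps an input aligned with its rows to an output of order $\sqrt n$. A lone adapter never sees such an input. But an earlier adapter receives its gradient through $A^{(0)}$, and we prove that it learns to produce such an input in two steps.

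**Related Work.** The single-adapter simplification is retained in later analyses of initialization [3, 4] and rank [5]. In that setting, [3] finds that equal rates of order $n^{-1/2}$ are efficient if the internal feature is allowed to grow. The conditions of [4] admit the whole range from equal rates to the LoRA+ rates. Stable-LoRA [6] shrinks $A$ early in training to reduce the effect of its initial value.

The closest work is by Liao and Yu [7]. They observe collapse at large ratios and propose the variance $1/n^2$ for $A$. Their theorems fix the layer input, and there the default initialization still gives bounded feature updates. Using the spectral condition [8], they also note that aligned directions can amplify the random initialization. A worst-case bound on amplification across adapted layers appears in [9].

Our mechanism is related to the observation of Yang and Hu [10] that a readout with entries of order $n^{-1/2}$ becomes correlated with feature updates. The rescaling symmetry used in Section 5 is known [11].

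**Contributions.** Under the assumptions of Section 2, we prove the following.

1. Adam's own trajectory realizes the worst-case amplification when steps are small, for any fixed rank, number of adapters and number of tokens (Theorem 1).
2. The resulting bound is sharp. Bounded ratios keep outputs bounded, and with small enough rates both factors of every adapter contribute to learning, with probability bounded below (Theorem 2).
3. For small order-one steps, the ratio is therefore capped at $O(1)$ (Corollary 1), and the variance proposed in [7] is necessary for the LoRA+ scaling (Corollary 2).

With several tokens, the updates of $A$ and $B$ could cancel in the amplified direction. We rule out systematic cancellation by an anti-concentration argument and by a fixed point obtained from the $\infty\to1$ norm of the gradient.

## 2 Setup and Definitions

The rank $r$, the number of adapters $L\ge2$ and the number of tokens $m$ in the batch are fixed as $n$ grows. The case $m=1$ is the single-sample setting of [2].

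**Notation.** For arrays with $n$ rows, put $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)/n$ and $\|X\|^2=\langle X,X\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_4$ are also averaged over $n$. The unnormalized Euclidean or Frobenius norm is $|\cdot|$, and its inner product is a dot. We use $O_P$ and $o_P$ for bounds in probability, measured in $\|\cdot\|$ for arrays with $n$ rows. Constants $c,C>0$ do not depend on $n$ or on the learning rates.

**Model.** Adapter $l$ has factors $A_l\in\mathbb R^{r\times n}$ and $B_l\in\mathbb R^{n\times r}$. Its input, internal feature and output are
$$h_l=H_l(y_1,\dots,y_{l-1})\in\mathbb R^{n\times m},\qquad U_l=A_lh_l,\qquad y_l=B_lU_l .$$
The loss is $\Phi(y_1,\dots,y_L)$. The deterministic $C^1$ maps $H_l$ and $\Phi$ contain the data and all frozen weights. In [2], $U_l$ and $y_l$ are called $Z_A$ and $Z_B$.

Let $G_l(y)=n\nabla_{y_l}\Phi(y)$. Let $J_{kl}(y)=\partial H_k/\partial y_l$, with adjoint $J_{kl}(y)^*$. We omit the argument when $y=0$, and write $X_l=H_l(0)$. Backpropagation gives
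$$d_l=G_l(y)+\sum_{k>l}J_{kl}(y)^*[A_k^\top B_k^\top d_k],\qquad n\nabla_{B_l}=d_lU_l^\top,\qquad n\nabla_{A_l}=B_l^\top d_lh_l^\top. \tag{1}$$

**Training.** Initially $B_l=0$, and the entries of all $A_l$ are independent $\mathcal N(0,1/n)$. This is Init[1] of [2]. At step $t$, a parameter with past gradients $x_0,\dots,x_{t-1}$ moves by $-\eta Q_t$, where
$$Q_t(x_0,\dots,x_{t-1})=\frac{\sum_kw_kx_k}{(\sum_kw'_kx_k^2)^{1/2}},\qquad w_k\propto\beta_1^{t-1-k},\quad w_k'\propto\beta_2^{t-1-k}.$$
Each set of weights sums to one, and $0/0=0$. This is bias-corrected Adam with no additive constant in the denominator. We allow $(\beta_1,\beta_2)\in(0,1)^2$, and also $\beta_1=\beta_2=0$, which is SignSGD.

All adapters share the rates $\eta_A,\eta_B>0$, which may depend on $n$. The usual LoRA multiplier can be absorbed into $\eta_B$. Two combinations matter:
$$s=\eta_B(1+n\eta_A),\qquad g=\sqrt n\,\eta_B .$$
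The *step size* $s$ is the scale of a lone adapter's output. The *gain* $g$ is the scale of $\|BA^{(0)}\|_{\rm op}$.

**Definition 1 (Stability).** Training is *output stable* if $\|y_l^{(t)}\|=O_P(1)$ for every $l$ and every fixed $t$. It is *stable* if also $|U_l^{(t)}|=O_P(1)$.

These notions follow [3] and [2], respectively. Those papers ask for bounds in $L^2$, so our negative results apply to their definitions too. As in [2], the contributions of the two factors are
$$\delta^1_{l,t}=B_l^{(t-1)}\big(U_l^{(t)}-U_l^{(t-1)}\big),\qquad \delta^2_{l,t}=\big(B_l^{(t)}-B_l^{(t-1)}\big)U_l^{(t-1)} .$$
Efficiency asks that both be of order one. For $l=1$ both are $O(s)$ in $L^2$, by (3) below. Efficiency therefore requires $s$ to be bounded away from zero.

In the following assumptions, $K$ is a constant and $\omega(\tau)\to0$ as $\tau\to0$. Statements involving $\omega(\tau)$ are required for each $\tau>0$ and all sufficiently large $n$.

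**Assumption 1 (Regularity).** We have $\|X_l\|,\|G_l\|\le K$. Each $H_l$ is Lipschitz on every ball, uniformly in $n$. For $\|y\|\le1$, we have $\|G_l(y)-G_l\|\le K\|y\|^{1/2}$. For $\xi\sim\mathcal N(0,I_n)$ and each token $q$,
$$\sup_{0<\|y\|\le1}\|y\|^{-1/2}\,\big\|(J_{kl}(y)-J_{kl})^*[\xi e_q^\top]\big\|=O_P(1).$$

**Assumption 2 (Nondegenerate signals).** Both $X_l^\top X_l/n$ and $G_l^\top G_l/n$ are at least $I_m/K$. Any $x$ with $\|x\|=1$ in the column space of $X_l$ or of $G_l$ has at most $\omega(\tau)n$ entries with $|x_i|\le\tau$.

**Assumption 3 (The first adapters are in series).** For $l\le\min(2,L-1)$ and each neuron $i$, define the bilinear map
$$\Lambda_{li}(u,\mu)=J_{l+1,l}[e_iu^\top]\,\mu\in\mathbb R^n,\qquad u,\mu\in\mathbb R^m.$$
Call $i$ *$\tau$-good* if, for every unit $x\in\mathbb R^m$, both $\Lambda_{li}(x,\cdot)$ and $\Lambda_{li}(\cdot,x)$ have Euclidean operator norm above $\tau$. All but $\omega(\tau)n$ neurons are $\tau$-good.

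Assumption 2 is a batch version of the convention that signals have entries of order one. To read Assumption 3, suppose $h_{l+1}=\phi(z+y_l)$. Then neuron $i$ is $\tau$-good when $\min_q|\phi'(z_{iq})|>\tau$. Appendix A.6 verifies Assumption 1 for standard smooth layers and gives a model satisfying all three assumptions.

## 3 Two Adapters in a Toy Model

Let $\mathbf 1\in\mathbb R^n$ be the all-ones vector, and consider
$$f=\big\langle\mathbf 1,(I+b_2a_2^\top)(I+b_1a_1^\top)\mathbf 1\big\rangle .$$
We train with SignSGD on the loss $\log(1+e^{-f})$. Put $u_l=\mathbf 1^\top a_l^{(0)}\sim\mathcal N(0,1)$. In this model no smallness condition is needed.

**Proposition 1 (Explosion in two steps).** For any learning rates with $g\ge1$, with probability tending to one, every entry of $y_2^{(2)}$ is at least $0.9\,g\,\eta_B(|u_1|+n\eta_A)$.

*Proof.* Changing the sign of $(a_l,b_l)$ does not change any output. We may therefore condition on $u_1,u_2>0$, an event of probability $1/4$. Each parameter moves along the sign of the derivative of $f$.

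The first step sets $b_1=b_2=\eta_B\mathbf 1$ and leaves $a_1,a_2$ unchanged. With $\xi=\sqrt n\,a_2^{(0)}$, we then have
$$h_2=(1+\eta_Bu_1)\mathbf 1,\qquad n\,\partial f/\partial y_1=\mathbf 1+g\xi,\qquad b_1^\top(\mathbf 1+g\xi)=n\eta_B(1+\eta_Bu_2)>0 .$$
So the second step adds $\eta_A\mathbf 1$ to both $a_l$, sets $b_2=2\eta_B\mathbf 1$, and sets $b_1=\eta_B(\mathbf 1+\operatorname{sign}(\mathbf 1+g\xi))$.

Now $y_1=(u_1+n\eta_A)b_1$ has nonnegative entries. Dropping nonnegative terms gives
$$U_2=(a_2^{(0)}+\eta_A\mathbf 1)^\top(\mathbf 1+y_1)\ \ge\ 2g\,(u_1+n\eta_A)\,\frac1n\sum_i\xi_i1\{\xi_i>-1/g\}.$$
The last average is at least its value at $g=1$, which tends to $(2\pi e)^{-1/2}>0.24$. Finally, $y_2=2\eta_BU_2\mathbf 1$. ∎

Since $|U_1^{(2)}|=|u_1|+n\eta_A$, stability forces $\eta_A=O(1/n)$. Efficiency then forces $\eta_B=\Omega(1)$, and Proposition 1 gives an output of order at least $\sqrt n$. Thus no learning rates at all are stable and efficient in this model.

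## 4 Stability and Feature Learning with Several Adapters

We return to the general model. All results below use Assumptions 1–3 and are proved in Appendix A.

**Theorem 1 (Lower bound).** There are constants $s_0,c,p>0$ such that, whenever $s\le s_0$ and $g\ge1/s_0$,
$$\mathbb P\big(\|y_2^{(2)}\|\ge c\,g\,s\big)\ge p .$$
Suppose in addition that $n\eta_A\le R$ for a fixed $R$, or that $m=1$. Then $p$ may be any number below one, with $s_0$ and $c$ depending on $p$ and $R$.

The second statement covers the LoRA+ scaling. Decreasing its constants does not remove the explosion.

**Theorem 2 (Matching upper bound and efficiency).**

(a) If $s=O(1)$, then $\|y_2^{(t)}\|=O_P(s(1+g))$ for every fixed $t$. If also $g=O(1)$, training is output stable.

(b) For every $T\ge3$ there are $\varepsilon_T,c,C,p>0$ with the following property. Suppose $s,g\le\varepsilon_T$ and $\liminf_ns>0$. Then for all large $n$, with probability at least $p$,
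$$cs\le\|\delta^1_{l,t}\|,\ \|\delta^2_{l,t}\|\le Cs\qquad\text{for all }l\le L\text{ and }3\le t\le T.$$

Part (b) starts at $t=3$ because $A$ first moves at step two. It applies to every fixed ratio $\lambda$, by taking $\sqrt n\,\eta_A$ to be a small constant.

## 5 How Large Can the Ratio Be?

Let $s_0$ be the constant in the first statement of Theorem 1.

**Corollary 1 (The ratio is capped).** Suppose $s\le s_0$ and $\liminf_ns>0$.

1. Training is output stable if and only if $\lambda=O(1)$.
2. If $\lambda\to\infty$, then $\|y_2^{(2)}\|$ has order $\sqrt{\min(\lambda,n)}$ with probability bounded away from zero.
3. No such learning rates are stable in the stronger sense of [2].

Consider the family $\eta_A\asymp n^{-1+\beta}$, $\eta_B\asymp n^{-\beta}$ for $0\le\beta\le1/2$, with small constants. It runs from LoRA+ to equal rates. With one adapter, every member is output stable, by (3). With two or more, only the endpoint $\eta_A\asymp\eta_B$ is.

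**Corollary 2 (The initialization that LoRA+ needs).** Let $n\eta_A$ and $\eta_B$ be positive constants with $\eta_B(1+n\eta_A)\le s_0$. Initialize $B=0$, and give $A$ Gaussian entries of variance $0<\sigma_A^2\le1/n$. Then stability and output stability are both equivalent to
$$\sigma_A^2=O(n^{-2}).$$
If also $n\eta_A\eta_B<\varepsilon_T$ and $n\sigma_A\eta_B\le\varepsilon_T$, the terms in Theorem 2(b) are all of order one with probability bounded away from zero.

The obstruction does not arise for Init[2] of [2], where $A^{(0)}=0$ and $B^{(0)}$ has entries of order one. There $|U_l|\le Cn\eta_A\|h_l\|$, so induction on $l$ gives stability at the LoRA+ rates.

## 6 Conclusion and Limitations

Under the default initialization and for small order-one steps, a second adapter in series lowers the largest output-stable ratio from at least order $n$ to order one. Recovering the LoRA+ scaling in this range requires a smaller initial $A$. This is consistent with the collapse at large ratios reported in [7].

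Our results concern fixed horizons, one fixed batch, constant learning rates and smooth networks. They omit weight decay and Adam's denominator constant. Outside the toy model we do not treat $s>s_0$. The probabilities in Theorem 2(b), and in the general case of Theorem 1, are only shown to be positive constants. We ran no experiments and make no claim about final test loss.

## A Proofs

Write $b_{lj}$ for column $j$ of $B_l$. Write $a_{lj}$ and $u_{lj}$ for row $j$ of $A_l$ and $U_l$, viewed as column vectors. Without a time index, $u_{lj}$ means its initial value. The $u_{lj}$ are independent Gaussians with covariances between $I/K$ and $K^2I$. Throughout, $n$ is large.

### A.1 Preliminary Facts

The map $Q_t$ is odd, invariant under positive scaling, and bounded by a constant depending on $t$. We have
$$Q_1(x)=Q_2(x,x)=\operatorname{sign}x,\qquad Q_2(0,x)=\kappa\operatorname{sign}x,\qquad\kappa=\frac{\sqrt{1+\beta_2}}{1+\beta_1}. \tag{2}$$
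If $\rho_0,\dots,\rho_{t-1}\ge0$ and $\rho_{t-1}>0$, then $Q_t(\rho)\ge c_t>0$. Indeed, it equals one for SignSGD and is at least $\min_kw_k$ otherwise.

Since $Q_t$ is bounded, for fixed $t$ we have
$$\begin{aligned}|U_l^{(t)}|&\le|U_l^{(0)}|+\sqrt n\,\|A_l^{(0)}\|_{\rm op}\|h_l^{(t)}-X_l\|+Cn\eta_A\|h_l^{(t)}\|,\\ \|b_{lj}^{(t)}\|&\le C\eta_B,\qquad \|y_l^{(t)}\|\le C\eta_B|U_l^{(t)}|.\end{aligned}\tag{3}$$
Also, $\|A_l^{(0)}\|_{\rm op}\le|A_l^{(0)}|\le2\sqrt r$ with probability tending to one.

Call a sequence of random vectors $x\in\mathbb R^n$ *spread* if
$$\lim_{\tau\to0}\limsup_n\frac1n\sum_i\mathbb P(|x_i|\le\tau)=0 .$$

**Lemma 1.** Let $x$ be spread, let $x_k=x+o_P(1)$, and let $e=o_P(1)$. For any $\rho$ as above, possibly depending on $n$,
$$Q_t(\rho_0x_0,\dots,\rho_{t-1}x_{t-1})=Q_t(\rho)\operatorname{sign}x+o_P(1),\qquad Q_2(e,x_1)=\kappa\operatorname{sign}x+o_P(1).$$

*Proof.* Fix a small $\varepsilon>0$. By spreadness and Markov's inequality, all but an $o_P(1)$ fraction of coordinates satisfy $x_i\ne0$ and $|x_{k,i}-x_i|,|e_i|\le\varepsilon|x_i|$. On these coordinates the perturbations multiply the numerator and denominator by $1+O(\varepsilon)$. On the others, $Q_t$ is bounded. ∎

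Define the scale-invariant maps
$$\mu_l(u)=G_l^\top\operatorname{sign}(G_lu)/n,\qquad v_l(\mu)=X_l^\top\operatorname{sign}(X_l\mu)/n .$$
Assumption 2 gives
$$u\cdot\mu_l(u)=\|G_lu\|_1\ge c|u|,\qquad\mu\cdot v_l(\mu)=\|X_l\mu\|_1\ge c|\mu|. \tag{4}$$
At nonzero arguments, both maps therefore take values with norm in $[c,C]$.

**Lemma 2 (A fixed point).** For each $l$ there are $\sigma_l^*,\alpha_l^*\in\{\pm1\}^n$ such that $u_l^*=X_l^\top\alpha_l^*/n$ and $\mu_l^*=G_l^\top\sigma_l^*/n$ have norms in $[c,C]$, and
$$\operatorname{sign}(G_lu_l^*)=\sigma_l^*+o(1),\qquad\operatorname{sign}(X_l\mu_l^*)=\alpha_l^*+o(1).$$
Moreover, if $|u-u_l^*|\to0$ as $n\to\infty$, then $|v_l(\mu_l(u))-u_l^*|\to0$.

*Proof.* Choose sign vectors that maximize $\sigma^\top G_lX_l^\top\alpha/n^2$ over $[-1,1]^n\times[-1,1]^n$. The maximum equals $\mu_l^*\cdot u_l^*$. By (4) it is at least $\|X_l\mu_l(e_1)\|_1\ge c$. Both vectors have norm at most $K$, so both norms are bounded below.

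By maximality, $\sigma_l^*$ agrees with $\operatorname{sign}(G_lu_l^*)$ wherever the latter is nonzero. The same holds for $\alpha_l^*$ and $X_l\mu_l^*$. Both $G_lu_l^*$ and $X_l\mu_l^*$ are spread by Assumption 2, which proves the display. The last claim follows by applying Lemma 1 twice with $t=1$. ∎

### A.2 The First Step

Put $\sigma_{lj}=\operatorname{sign}(G_lu_{lj})$ and $\mu_{lj}=\mu_l(u_{lj})$. Let $M_l\in\mathbb R^{r\times m}$ have rows $\mu_{lj}$. By (1) and (2),
$$A_l^{(1)}=A_l^{(0)},\qquad b_{lj}^{(1)}=-\eta_B\sigma_{lj}.$$
Let $\widetilde M_l$ have rows $\tilde\mu_{lj}=d_l^{(1)\top}\sigma_{lj}/n$, and let $\Xi_l=\sqrt n\,A_l^{(0)\top}$. Then (1) becomes
$$d_l^{(1)}=G_l(y^{(1)})-g\sum_{k>l}J_{kl}(y^{(1)})^*[\Xi_k\widetilde M_k]. \tag{5}$$
The first two gradients of $a_{1j}$ are $0$ and $-\eta_BX_1\tilde\mu_{1j}$. The input of the first adapter is constant, so
$$u_{1j}^{(2)}=u_{1j}+\kappa n\eta_A\,v_1(\tilde\mu_{1j}). \tag{6}$$

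**Lemma 3.** If $\eta_B\to0$, then $y_l^{(1)}=O_P(\eta_B)$, $\ U_l^{(1)}-U_l^{(0)}=O_P(\eta_B)$, and $\widetilde M_l=M_l+o_P(1)$.

*Proof.* If $V$ is independent of $A_k^{(0)}$, then given $V$ the entries of $A_k^{(0)}V$ are centered Gaussians with variance at most $\|V\|^2$. The input $h_k^{(1)}$ depends only on $A_1^{(0)},\dots,A_{k-1}^{(0)}$. The first two claims follow by induction on $k$, taking $V=h_k^{(1)}-X_k$.

For the third, pair (5) with $\sigma_{lj}e_q^\top$:
$$(\widetilde M_l)_{jq}=(M_l)_{jq}+o_P(1)-\eta_B\sum_{k>l}(A_k^{(0)}V_k)\cdot\widetilde M_k,\qquad V_k=J_{kl}(y^{(1)})[\sigma_{lj}e_q^\top].$$
Each $V_k$ is $O_P(1)$ and independent of $A_k^{(0)}$. Downward induction on $l$ finishes the proof. ∎

### A.3 Proof of Theorem 1

We first work along an arbitrary sequence of widths and rates with
$$s\to0,\qquad g\to\infty. \tag{7}$$
Along such a sequence, $\eta_B\to0$ and $n\to\infty$.

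**Step 1: the backward signal is Gaussian.** Let $\mathcal U$ be the $\sigma$-field generated by all $u_{lj}$. It depends on $\Xi_l$ only through the projection of $\Xi_l$ onto the column space of $X_l$. Resample these projections independently. This gives independent standard Gaussian matrices $\Xi_l'$, independent of $\mathcal U$, with $\|\Xi_l'-\Xi_l\|=O_P(n^{-1/2})$. Define
$$\Gamma_{kl}=J_{kl}^*[\Xi'_kM_k],\qquad\gamma_{lj}=\sum_{k>l}\Gamma_{kl}u_{lj}.$$
By (5), Lemma 3 and Assumption 1,
$$g^{-1}d_l^{(1)}u_{lj}^{(1)}=-\gamma_{lj}+o_P(1),\qquad d_L^{(1)}u_{Lj}^{(1)}=G_Lu_{Lj}+o_P(1). \tag{8}$$

Fix $l\le\min(2,L-1)$ and $j$, and write $\gamma=\gamma_{lj}$. Given $\mathcal U$, this is a centered Gaussian vector whose covariance has norm at most $C|u_{lj}|^2$. Its summands are conditionally independent. Entry $i$ of the summand $k=l+1$ has conditional variance
$$\sum_{j'}|\Lambda_{li}(u_{lj},\mu_{l+1,j'})|^2\ \ge\ \chi_i^2,\qquad\chi_i:=|\Lambda_{li}(u_{lj},\mu_{l+1,1})|. \tag{9}$$
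The nondegenerate Gaussian $u_{lj}$ is independent of $\mu_{l+1,1}$, and $|\mu_{l+1,1}|\ge c$. So every $\tau'$-good neuron satisfies $\mathbb P(\chi_i\le\tau)\le C\tau/\tau'$. By Assumption 3, $\chi$ is spread. Since $\mathbb P(|\gamma_i|\le\tau^2)\le\mathbb P(\chi_i\le\tau)+\tau$, the vector $\gamma$ is spread too. Lemma 1 and (8) now give
$$b_{lj}^{(2)}=\eta_B\big(-\sigma_{lj}+\kappa\operatorname{sign}\gamma_{lj}+o_P(1)\big). \tag{10}$$
If $L=2$, the last adapter instead has $b_{2j}^{(2)}=\eta_B(-2\sigma_{2j}+o_P(1))$, because $G_2u_{2j}$ is spread.

**Step 2: a law of large numbers.** Let $\zeta$ be a column of $G_2$ or of $\Gamma_{21}$. We claim that
$$\langle\zeta,\operatorname{sign}\gamma\rangle=\mathbb E[\langle\zeta,\operatorname{sign}\gamma\rangle\mid\mathcal U]+o_P(1). \tag{11}$$
Replace $\operatorname{sign}x$ by $\max(-1,\min(1,x/\tau))$, with $\tau\le1$. The Gaussian Poincaré inequality $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, applied to the entries of the $\Xi'_k$, bounds the conditional variance by $O_P(1/(n\tau^2))$. The replacement error is at most $\|\zeta\|$ times the square root of the fraction of coordinates with $|\gamma_i|\le\tau$. Its expectation tends to zero when $n\to\infty$ and then $\tau\to0$. This proves (11).

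Suppose $L>2$. Taking $l=2$ and $\zeta$ a column of $G_2$, the conditional mean in (11) is zero. Together with the case $L=2$, this gives
$$G_2^\top b_{2j}^{(2)}/n=-\nu\eta_B(\mu_{2j}+o_P(1)), \tag{12}$$
where $\nu=2$ if $L=2$ and $\nu=1$ otherwise.

Next define
$$F_j=\mathbb E[\Gamma_{21}^\top\operatorname{sign}(\gamma_{1j})/n\mid\mathcal U]\in\mathbb R^m.$$
We have $|F_j|\le C$. The vector $F_j$ depends only on the direction $\hat u_{1j}=u_{1j}/|u_{1j}|$ and on $M_2,\dots,M_L$.

For centered jointly Gaussian scalars, $\mathbb E[Z\operatorname{sign}W]=\sqrt{2/\pi}\operatorname{Cov}(Z,W)/\sqrt{\operatorname{Var}W}$, read as zero when $W=0$. By (9) and the conditional independence of the summands of $\gamma_{1j}$,
$$F_j\cdot\hat u_{1j}\ \ge\ \frac cn\sum_i|\Lambda_{1i}(\hat u_{1j},\mu_{21})|^2. \tag{13}$$
The right side is bounded away from zero in probability, since $\chi$ is spread and $|u_{1j}|=O_P(1)$.

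**Step 3: the forward pass.** Put $\theta=n\eta_A/(1+n\eta_A)$ and $\bar v_j=v_1(\mu_{1j})$. The vector $X_1\mu_{1j}$ is spread. Hence (6) and Lemmas 1 and 3 give
$$\eta_Bu_{1j}^{(2)}=s\big((1-\theta)u_{1j}+\theta\kappa\bar v_j+o_P(1)\big).$$
Define
$$D=\sum_{j=1}^rF_j\cdot\big((1-\theta)u_{1j}+\theta\kappa\bar v_j\big).$$
We have $y_1^{(2)}=\sum_jb_{1j}^{(2)}u_{1j}^{(2)\top}=O_P(s)$. Integrate the derivative of $H_2$ along the segment from $0$ to $y_1^{(2)}$ and use Assumption 1:
$$\langle\Xi_2M_2,\,h_2^{(2)}-X_2\rangle=\langle\Gamma_{21},y_1^{(2)}\rangle+o_P(s)=\kappa s\,(D+o_P(1)).$$
The second equality uses (10), (11) and $\Gamma_{21}^\top\sigma_{1j}/n=O_P(n^{-1/2})$. The last bound holds because $\sigma_{1j}$ is $\mathcal U$-measurable.

Now $U_2^{(2)}=A_2^{(0)}(h_2^{(2)}-X_2)+O_P(1+n\eta_A)$. Therefore
$$\eta_B\,M_2\cdot U_2^{(2)}=\kappa gs\,(D+o_P(1)),\qquad\eta_B|U_2^{(2)}|=O_P(gs).$$
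Combining this with (12) yields
$$\boxed{\ \langle G_2,y_2^{(2)}\rangle=-\nu\kappa\,gs\,(D+o_P(1)).\ } \tag{14}$$
Since $\|G_2\|\le K$, it remains to bound $|D|$ from below.

**Step 4: no cancellation, with high probability.** Suppose $n\eta_A\le R$, so that $1-\theta\ge1/(1+R)$. Condition on $\hat u_{11}$ and on all the other $u_{lj}$. Then $D$ is an affine function of $|u_{11}|$ with slope $(1-\theta)F_1\cdot\hat u_{11}$. The conditional density of $|u_{11}|$ is bounded. Thus, for $\tau,\tau'>0$,
$$\mathbb P(|D|\le\tau)\le\mathbb P(F_1\cdot\hat u_{11}\le\tau')+C(1+R)\tau/\tau'.$$
By (13), this is arbitrarily small for large $n$ once we choose $\tau'$ and then $\tau$ small.

If instead $m=1$, then $\bar v_j=\|X_1\|_1\hat u_{1j}$. All terms of $D$ are nonnegative, and $D\ge c\,(F_1\cdot\hat u_{11})\min(|u_{11}|,1)$. The same conclusion follows, uniformly in $\theta$.

**Step 5: no cancellation in general.** Consider the quadratic form
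$$\mu\mapsto\frac1n\sum_i\big|\Lambda_{1i}(u_1^*/|u_1^*|,\mu)\big|^2 .$$
Its trace is at least $c$, by Assumption 3. So it is at least $c(e\cdot\mu)^2$ for some unit vector $e$. Consider the event
$$|u_{21}-e|\le\varepsilon,\qquad|u_{1j}-u_1^*|\le\varepsilon\quad\text{for all }j.$$
For fixed $\varepsilon$, its probability is bounded below uniformly in $n$.

On this event, (4) gives $e\cdot\mu_{21}\ge c-C\varepsilon$. Also $|\Lambda_{1i}(u,\mu)|\le C|u||\mu|$. Hence (13) gives $F_j\cdot u_{1j}\ge c_1$ for all small $\varepsilon$, with $c_1>0$ independent of $\varepsilon$.

By Lemma 2, a small enough $\varepsilon$ also ensures $|F_j||\bar v_j-u_{1j}|\le c_1/2$ for large $n$. Then $F_j\cdot\bar v_j\ge c_1/2$. Thus $D\ge c$ on this event, uniformly in $\theta$.

**Step 6: uniform constants.** The constants in Steps 4 and 5 do not depend on the sequence (7). By (14), there are therefore $c,p>0$ such that
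$$\liminf\mathbb P\big(\|y_2^{(2)}\|\ge cgs\big)>p$$
along every such sequence. In the cases of Step 4, $p$ can be any number below one.

If the theorem failed with these $c,p$ for each $s_0=1/k$, the counterexamples would form a sequence satisfying (7). This is a contradiction. ∎

### A.4 Proof of Theorem 2

**(a)** Inequality (3) gives $y_1^{(t)}=O_P(s)$, and then $y_2^{(t)}=O_P(s+gs)$. If $g=O(1)$, induction on $l$ gives $y_l^{(t)}=O_P(s)$ for all $l$.

**(b)** We first prove a deterministic statement. Take any sequence of widths, rates and initial matrices such that
$$n\to\infty,\quad n\eta_A\to\infty,\quad s,g\to0,\quad\|A_l^{(0)}\|_{\rm op}\le2\sqrt r,\quad|u_{lj}^{(k)}-u_l^*|\to0\ \ (k=0,1). \tag{15}$$
For $t\le T$, inequality (3) gives $y_l^{(t)}=O(s)$ and $h_l^{(t)}=X_l+O(s)$. Moreover $\|B_l^{(t)}A_l^{(t)}\|_{\rm op}\le C(g+s)$, so (1) gives $d_l^{(t)}=G_l+o(1)$.

Fix $l,j$ and drop these indices. Let $\Delta$ denote a one-step increment. We claim that
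$$\Delta b^{(t)}=-\eta_B(\varphi_t\sigma^*+o(1))\quad(t\ge1),\qquad\Delta u^{(t)}=n\eta_A(\psi_tu^*+o(1))\quad(t\ge2). \tag{16}$$
Here $\varphi_t,\psi_t\in[c,C]$, with constants independent of the sequence.

Assume (16) holds before step $t$. Together with (15), it gives, for $k<t$,
$$u^{(k)}=\rho_k(u^*+o(1)),\qquad b^{(k)}=-\eta_B\rho'_k(\sigma^*+o(1)).$$
Here $\rho_k>0$, $\rho_0'=0$, and $\rho_k'\in[c,C]$ for $k\ge1$. By (1), the gradients at time $k$ are
$$n\nabla_b=\rho_k(Gu^*+o(1)),\qquad\nabla_a=-\eta_B\rho'_k(X\mu^*+o(1)).$$
Lemmas 1 and 2 give the first part of (16), with $\varphi_t=Q_t(\rho)$. For $t\ge2$ they also give $\Delta a^{(t)}=\eta_A(\psi_t\alpha^*+o(1))$, with $\psi_t=Q_t(\rho')$. Finally,
$$\Delta u^{(t)}=h^{(t)\top}\Delta a^{(t)}+(\Delta h^{(t)})^\top a^{(t-1)}.$$
The first term is $n\eta_A(\psi_tu^*+o(1))$. The second is $O(\sqrt n\,s+n\eta_As)$. This is $o(n\eta_A)$, because $\sqrt n\,s=g(1+n\eta_A)$. This proves (16).

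Now sum over $j$ and use $n\eta_A\eta_B/s\to1$. For $3\le t\le T$, each of $\delta^1_{l,t}$ and $\delta^2_{l,t}$ has the form
$$-s\big(\rho\,\sigma_l^*u_l^{*\top}+o(1)\big),\qquad\rho\in[c,C].$$
Their norms therefore eventually lie in $[cs,Cs]$.

As in Step 6, there is an $\varepsilon_T>0$ such that these bounds hold whenever $\|A_l^{(0)}\|_{\rm op}\le2\sqrt r$ and all of
$$1/n,\quad 1/(n\eta_A),\quad s,\quad g,\quad |u_{lj}^{(0)}-u_l^*|,\quad |u_{lj}^{(1)}-u_l^*|$$
are at most $\varepsilon_T$.

Under the hypotheses of (b), $\eta_B\to0$ and $n\eta_A\to\infty$. The event that all $|u_{lj}-u_l^*|\le\varepsilon_T/2$ has probability bounded below. On it, the remaining conditions fail with probability $o(1)$, by Lemma 3 and the operator norm bound in Section A.1. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** The identity $s=g/\sqrt n+g^2/\lambda$ gives
$$\min\big(s\sqrt n/2,\ \sqrt{s\lambda/2}\big)\le g\le\min\big(s\sqrt n,\ \sqrt{s\lambda}\big).$$
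Hence $g\asymp\sqrt{\min(\lambda,n)}$. Claims 1 and 2 follow from Theorems 1 and 2(a), passing to a subsequence when $\lambda$ is unbounded.

For claim 3, stability would force $\lambda=O(1)$. Then $\eta_B=O(n^{-1/2})$ and $n\eta_A=\Omega(\sqrt n)$. By Lemma 3, $\tilde\mu_{1j}\ne0$ with probability tending to one. Equations (4) and (6) then give $|U_1^{(2)}|\ge cn\eta_A-O_P(1)$, which contradicts stability. ∎

**Corollary 2.** Put $\tau=\sqrt n\,\sigma_A$. Since $Q_t$ is scale invariant, $(A/\tau,\tau B)$ is a run from the default initialization with rates $(\eta_A/\tau,\tau\eta_B)$. It has the same outputs and the same terms $\delta^1,\delta^2$. Its step size and gain are
$$s'=\eta_B(\tau+n\eta_A)\in[n\eta_A\eta_B,\,s_0],\qquad g'=n\sigma_A\eta_B .$$
By Theorems 1 and 2(a), output stability is equivalent to $n\sigma_A=O(1)$. In that case, (3) applied to the original run gives $|U_l^{(t)}|=O_P(\tau+n\sigma_A+n\eta_A)=O_P(1)$. The last claim follows from Theorem 2(b), since $s'\to n\eta_A\eta_B$. ∎

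### A.6 Networks Satisfying the Assumptions

Consider a network with inputs of bounded norm $\|\cdot\|$, built from a bounded number of the following layers:

- linear maps of bounded operator norm, including skip connections;
- entrywise activations with bounded $\phi'$ and $\phi''$;
- tokenwise normalizations $z\mapsto z/\sqrt{\epsilon_0+\|z\|^2}$, with $\epsilon_0>0$ fixed;
- softmax attention with a fixed number of heads and logits scaled by $1/n$.

Suppose that $n$ times the gradient of the final loss is bounded and Lipschitz on balls, uniformly in $n$. Suppose also that the pretrained backward signals, in this normalization, have bounded $\|\cdot\|_4$ at the activations. Then Assumption 1 holds.

To see this, note that every layer has a bounded derivative on balls. Except for activations, the derivative is also Lipschitz in operator norm on balls. For an activation, Hölder's inequality gives
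$$\|(\phi'(z')-\phi'(z))\odot v\|\le C\|z'-z\|^{1/2}\|v\|_4 .$$
Telescope the difference between the perturbed and unperturbed backward passes, so that each difference of derivatives acts on an unperturbed backward signal $v$. For $G_l$, the norm $\|v\|_4$ is bounded by hypothesis. For $J_{kl}$, the signal $v$ is Gaussian with bounded entry variances, so $\|v\|_4=O_P(1)$.

For a model satisfying all three assumptions, take $h_{l+1}=h_l+y_l$ and $\Phi=\frac12\|h_L+y_L-Y\|^2$. Let $h_1$ and $Y$ be the first $n$ rows of independent infinite standard Gaussian arrays with $m$ columns. Then $X_l=h_1$, $G_l=h_1-Y$ and $J_{kl}=I$ for $k>l$, so Assumptions 1 and 3 hold almost surely. Assumption 2 holds almost surely by the law of large numbers, applied to the Gram matrices and uniformly over slabs in $\mathbb R^m$.
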